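# A short proof of the convergence rates in conditional mean dimension reduction for tensor time series

Claude

*Autonomous unpublished manuscript*

**Keywords:** Absolute regularity; Dimension reduction; Gram matrix; Martingale difference divergence; Negative type; Tensor time series

## Abstract

The convergence theorem of Lee and Zhang (2024) for the cumulative tensor martingale difference divergence is given a short, self-contained proof. The population matrix and its estimator are written as Gram matrices of signed measures. One variance bound and the triangle inequality then give the rate $n^{-1/2}$ for the nonzero eigenvalues and the rate $n^{-1}$ for the zero eigenvalues. The rates for the eigenvectors and the factor loading spaces follow. No U-statistic expansion or central limit theorem is used. As in the original theorem, the series is strictly stationary, the dimensions are fixed, and the nonzero eigenvalues are distinct. The two original dependence conditions are replaced by one weaker condition, which asks for moments of some order $s>3$ and $\beta$-mixing with $\sum_u\beta(u)^{1-3/s}<\infty$.

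## 1. Introduction

A tensor time series usually has too many entries to be modeled directly, so its analysis often starts with a reduction along each mode. Factor models achieve this through autocovariances; see Lam and Yao (2012) for vectors, Wang et al. (2019) for matrices, and Chen et al. (2022) for tensors. To capture nonlinear dependence in the conditional mean, Lee and Shao (2018) used a matrix version of the martingale difference divergence of Shao and Zhang (2014). Lee and Zhang (2024) carried this approach over to tensors and to general distances through the cumulative tensor martingale difference divergence (CTMDD).

The main result of Lee and Zhang (2024), their Theorem 3.1, contains two rates. The leading eigenvalues, their eigenvectors and the loading spaces are estimated at rate $n^{-1/2}$ under $\beta$-mixing and more than six moments. The zero eigenvalues are estimated at rate $n^{-1}$ under finite-range dependence and six moments. The estimator is a double sum over dependent observations, and such sums are traditionally handled by the theory of U- and V-statistics; see Yoshihara (1976) and Kroll (2020). Moreover, a root-$n$ bound on its entries does not by itself give the second rate.

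In this article, we obtain both rates from the single estimate
$$
\max_j\Big|\sqrt{\widehat\lambda_j}-\sqrt{\lambda_j}\Big|=O_p(n^{-1/2}),
$$
where $\lambda_j$ and $\widehat\lambda_j$ are the population and sample eigenvalues. The estimate holds for fixed dimensions under a moment and mixing condition implied by each of the two original conditions. Its left side is bounded by the error of finitely many sample covariances, so only the variance of an average has to be computed.

The ingredients have well-known sources. The inner product on signed measures is the one behind distance covariance in metric spaces; see Section 3 of Lyons (2013). The covariance bound is a special case of Lemma 1 of Yoshihara (1976). We prove what is needed from both. That a quadratic structure speeds up the convergence of zero eigenvalues is familiar from autocovariance methods (Bathia et al., 2010; Lam and Yao, 2012). The closest work in technique is Diz-Castro et al. (2026), who study scalar kernel measures of mean dependence as squared norms of sample covariances, by means of a central limit theorem in Hilbert space. Our contribution is an elementary proof of the whole spectral theorem that needs neither this limit theory nor that of U-statistics.

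Section 2 fixes the notation and recalls the estimator. Section 3 gives the Gram representation and the theorem, and Section 4 concludes. Complete proofs are in Appendix A.

## 2. Preparation

### 2.1. Notations

Let $\{\mathcal X_t\}_{t\in\mathbb Z}$ be a strictly stationary series in $\mathbb T=\mathbb R^{r_1\times\cdots\times r_m}$, observed for $t=1,\dots,n$, and let $\mathcal F_t=\sigma(\mathcal X_t,\mathcal X_{t-1},\dots)$. The mode-$k$ matricization $(\mathcal X_t)_{(k)}$ is the $r_k\times q_k$ matrix whose columns are the mode-$k$ fibers, where $q_k=\prod_{j\ne k}r_j$. Its mean is $\mu_{(k)}$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf P_{\mathbf C}$ for the orthogonal projection onto $\mathrm{span}(\mathbf C)$. The unit mass at $x$ is $\delta_x$, and $|\nu|$ is the total variation measure of a signed measure $\nu$.

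For $u\ge1$, the mixing coefficient $\beta(u)$ is the total variation distance $\sup_B|Q(B)-Q_0(B)|$ between the joint law $Q$ of $\big((\mathcal X_t)_{t\le0},(\mathcal X_t)_{t\ge u}\big)$ and the product $Q_0$ of its two marginals. We set $\beta(u)=1$ for $u\le0$.

Throughout, $K$ is a nonrandom, jointly Borel measurable distance on $\mathbb T$ of *negative type*. This means that, for all finite families of points $x_i$ and real weights $c_i$,
$$
\sum_{i,j}c_ic_jK(x_i,x_j)\le0\quad\text{whenever}\quad\sum_ic_i=0. \tag{1}
$$
Lee and Zhang (2024) assume strong negative type, which includes (1) by definition.

### 2.2. Cumulative tensor martingale difference divergence

The factor model of Lee and Zhang (2024) is
$$
\mathbb E(\mathcal X_t\mid\mathcal F_{t-1})=\mathcal Z_t\times_{(1)}\mathbf C_1\times_{(2)}\cdots\times_{(m)}\mathbf C_m, \tag{2}
$$
where $\mathcal Z_t$ is a latent tensor, $\times_{(k)}$ is the mode-$k$ product, and $\mathbf C_k\in\mathbb R^{r_k\times d_k}$ has orthonormal columns. We use only the consequence that the columns of $\mathbb E\{(\mathcal X_t)_{(k)}\mid\mathcal F_{t-1}\}$ lie in $\mathrm{span}(\mathbf C_k)$.

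The dimensions and the maximal lag $h_0$ are fixed, and $n>h_0$. Since each mode is treated separately, we fix an arbitrary $k$ and write $r,q,d,\mathbf C$ for $r_k,q_k,d_k,\mathbf C_k$. Let
$$
\mathbf Y_t=(\mathcal X_t)_{(k)}-\mu_{(k)},\qquad \overline{\mathbf Y}_h=\frac1{n-h}\sum_{t=h+1}^n\mathbf Y_t .
$$
When $\mathbb E\{\|\mathcal X_t\|_F^2+K(\mathcal X_t,\mathbf 0)^2\}<\infty$, the mode-$k$ CTMDD matrix and its estimator are
$$
\mathbf M=-\sum_{h=1}^{h_0}\mathbb E\big[\mathbf Y_t\mathbf Y_t'^{\top}K(\mathcal X_{t-h},\mathcal X'_{t-h})\big],
$$
$$
\widehat{\mathbf M}=-\sum_{h=1}^{h_0}\frac1{(n-h)^2}\sum_{t,t'=h+1}^n(\mathbf Y_t-\overline{\mathbf Y}_h)(\mathbf Y_{t'}-\overline{\mathbf Y}_h)^\top K(\mathcal X_{t-h},\mathcal X_{t'-h}),
$$
where $(\mathbf Y'_t,\mathcal X'_{t-h})$ is an independent copy of $(\mathbf Y_t,\mathcal X_{t-h})$. The unknown mean cancels in $\widehat{\mathbf M}$, so these are exactly the matrices $\mathbf M^{(k)}_{h_0}$ and $\widehat{\mathbf M}^{(k)}_{h_0}$ of Lee and Zhang (2024).

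## 3. Convergence rates

### 3.1. Gram matrix representation

Let $\mathbb H$ be the vector space of finite signed Borel measures $\nu$ on $\mathbb T$ with $\nu(\mathbb T)=0$ and $\int K(x,\mathbf 0)\,|\nu|(dx)<\infty$. For $\nu,\omega\in\mathbb H$, put
$$
\langle\nu,\omega\rangle_K=-\iint K(x,x')\,\nu(dx)\,\omega(dx').
$$
The integral converges absolutely because $K(x,x')\le K(x,\mathbf 0)+K(x',\mathbf 0)$. We extend this symmetric bilinear form to $\mathbb H^{qh_0}$ by summing over the coordinates.

**Definition 3.1.** For $i\le r$, $l\le q$ and $h\le h_0$, define the signed measures
$$
\nu_{ilh}(A)=\mathbb E\big[(\mathbf Y_t)_{il}\,\mathbf 1(\mathcal X_{t-h}\in A)\big],\qquad
\widehat\nu_{ilh}=\frac1{n-h}\sum_{t=h+1}^n(\mathbf Y_t-\overline{\mathbf Y}_h)_{il}\,\delta_{\mathcal X_{t-h}},
$$
and collect them as $\nu_i=(\nu_{ilh})_{l,h}$ and $\widehat\nu_i=(\widehat\nu_{ilh})_{l,h}$.

These measures have total mass zero. Under the second moment assumption, $\mathbb E\{|(\mathbf Y_t)_{il}|K(\mathcal X_{t-h},\mathbf 0)\}<\infty$, so $\nu_i$ and $\widehat\nu_i$ belong to $\mathbb H^{qh_0}$.

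**Proposition 3.1.** *Suppose that $\mathbb E\{\|\mathcal X_t\|_F^2+K(\mathcal X_t,\mathbf 0)^2\}<\infty$.*

1. *The form $\langle\cdot,\cdot\rangle_K$ is positive semi-definite. Hence it satisfies the Cauchy–Schwarz inequality, and $\|\nu\|_K=\langle\nu,\nu\rangle_K^{1/2}$ is a seminorm.*
2. *$\mathbf M_{ii'}=\langle\nu_i,\nu_{i'}\rangle_K$ and $\widehat{\mathbf M}_{ii'}=\langle\widehat\nu_i,\widehat\nu_{i'}\rangle_K$.*
3. *For every unit vector $a\in\mathbb R^r$,*
$$
\Big|\sqrt{a^\top\widehat{\mathbf M}a}-\sqrt{a^\top\mathbf Ma}\Big|\le\varepsilon_n:=\sum_{i,l,h}\|\widehat\nu_{ilh}-\nu_{ilh}\|_K. \tag{3}
$$

**Remark 3.1.** Inequality (3) replaces the double sum $\widehat{\mathbf M}$ by the single sums $\widehat\nu_{ilh}$. It also explains the two rates: the error in $a^\top\widehat{\mathbf M}a$ is of order $\varepsilon_n$ in general, but is at most $\varepsilon_n^2$ when $\mathbf Ma=0$.

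### 3.2. Estimation

Let $(\lambda_j,\gamma_j)_{j=1}^r$ and $(\widehat\lambda_j,\widehat\gamma_j)_{j=1}^r$ be the eigenvalues, in decreasing order, and orthonormal eigenvectors of $\mathbf M$ and $\widehat{\mathbf M}$. As usual, signs are chosen so that $\gamma_j^\top\widehat\gamma_j\ge0$. For known $d$, the loading matrix is estimated by $\widehat{\mathbf C}=(\widehat\gamma_1,\dots,\widehat\gamma_d)$, with loss $\mathcal D(\mathbf C,\widehat{\mathbf C})=\|\mathbf P_{\mathbf C}-\mathbf P_{\widehat{\mathbf C}}\|_F$.

**Condition 3.1.** $\lambda_1>\cdots>\lambda_d>0=\lambda_{d+1}=\cdots=\lambda_r$.

**Condition 3.2.** For some $s>3$,
$$
\mathbb E\{\|\mathcal X_t\|_F^s+K(\mathcal X_t,\mathbf 0)^s\}<\infty\qquad\text{and}\qquad\sum_{u\ge1}\beta(u)^{1-3/s}<\infty .
$$

Condition 3.1 is that of Lee and Zhang (2024). Each of their other two conditions implies our Condition 3.2.

- Their Condition 3.2 gives the moments with $s=6+3\delta$, and $\beta(u)=O(u^{-(2+\delta')/\delta'})$ for some $0<\delta'<\delta$. The series converges because $1-3/s=(1+\delta)/(2+\delta)$ and
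$$
\frac{2+\delta'}{\delta'}\cdot\frac{1+\delta}{2+\delta}>\frac{1+\delta}{\delta}>1.
$$
- Their Condition 3.3 gives the moments with $s=6$, and finite-range dependence. Then $\beta(u)=0$ for all large $u$.

**Proposition 3.2.** *Under Condition 3.2, $\varepsilon_n=O_p(n^{-1/2})$.*

**Theorem 3.1.** *For any mode $k$, under Conditions 3.1 and 3.2:*

1. *$|\widehat\lambda_j-\lambda_j|=O_p(n^{-1/2})$ and $\|\widehat\gamma_j-\gamma_j\|=O_p(n^{-1/2})$ for $j=1,\dots,d$.*
2. *$\widehat\lambda_j=O_p(n^{-1})$ for $j=d+1,\dots,r$.*
3. *In model (2) with $d$ known, $\mathcal D(\mathbf C,\widehat{\mathbf C})=O_p(n^{-1/2})$.*

By the two implications above, this contains all three assertions of Theorem 3.1 of Lee and Zhang (2024). It also shows that the second assertion does not require finite-range dependence.

**Remark 3.2.** The original proof is in a supplement that was not available to us, so our comparison with it rests on the main article. According to Remark 3.4 there, that proof controls $\widehat{\mathbf M}-\mathbf M$ through its entries, and the theorem treats the zero eigenvalues under a separate hypothesis. Here one probabilistic estimate, Proposition 3.2, serves all three assertions. It involves only two time indices at a time, and the rest is linear algebra.

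For continuous $K$, another route would be to apply Theorem 2 of Diz-Castro et al. (2026), with a linear kernel, to each lag and each projection $a^\top\mathbf Y_t$. Their moment and mixing assumption is of the same kind as Condition 3.2, and they also obtain limit distributions. That route rests on reproducing kernel Hilbert spaces, vector-valued integration and the central limit theorem of Dehling et al. (2015). The proof below does without these, since all its integrals are real-valued and $\mathbb H$ need not be complete or separable. Its main tools are Fubini's theorem, Hölder's inequality and the Courant–Fischer formula.

## 4. Conclusion

The CTMDD matrix and its estimator are Gram matrices. Under Condition 3.2, the vectors that generate them differ by $O_p(n^{-1/2})$. Together with the eigenvalue gaps in Condition 3.1, this accounts for every rate in the theorem of Lee and Zhang (2024). Like that theorem, ours concerns fixed dimensions and a fixed distance. Growing dimensions and distances estimated from the data are not treated here.

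## Appendix A. Proofs

### A.1. Proof of Proposition 3.1

1\. We use the sampling argument indicated for (3.3) in Lyons (2013). By the Jordan decomposition, a nonzero $\nu\in\mathbb H$ is a multiple of $P-Q$, where $P$ and $Q$ are probability measures under which $K(\cdot,\mathbf 0)$ is integrable. Draw $U_1,\dots,U_L\sim P$ and $V_1,\dots,V_L\sim Q$ independently. Apply (1) with weight $1$ at each $U_i$ and $-1$ at each $V_i$, and take expectations:
$$
L(L-1)\{\mathbb EK(U_1,U_2)+\mathbb EK(V_1,V_2)\}\le2L^2\,\mathbb EK(U_1,V_1).
$$
Dividing by $L^2$ and letting $L\to\infty$ gives $\langle P-Q,P-Q\rangle_K\ge0$.

2\. By independence and Fubini's theorem,
$$
\mathbf M_{ii'}=-\sum_{l,h}\mathbb E\big[(\mathbf Y_t)_{il}(\mathbf Y'_t)_{i'l}K(\mathcal X_{t-h},\mathcal X'_{t-h})\big]=\sum_{l,h}\langle\nu_{ilh},\nu_{i'lh}\rangle_K .
$$
The identity for $\widehat{\mathbf M}$ is its definition written entrywise.

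3\. By part 2, the left side of (3) equals $\big|\,\|\sum_ia_i\widehat\nu_i\|_K-\|\sum_ia_i\nu_i\|_K\big|$. By the triangle inequality, this is at most $\sum_i|a_i|\,\|\widehat\nu_i-\nu_i\|_K\le\varepsilon_n$. ∎

### A.2. Proof of Proposition 3.2

Fix $h$, let $P$ be the law of $W_t=(\mathcal X_t,\mathcal X_{t-h})$, and put $p=2s/3>2$, so that $1-2/p=1-3/s$. We first prove the case of Yoshihara's inequality that we need.

**Lemma A.1.** *Assume Condition 3.2. Let $f$ and $F\ge0$ be Borel functions with $|f(w,w')|\le F(w)F(w')$, $\int F^p\,dP<\infty$ and $\iint f\,dP\,dP=0$. Then*
$$
\sum_{t,t'=h+1}^n|\mathbb Ef(W_t,W_{t'})|=O(n).
$$

*Proof.* Let $Q$ be the law of $(W_t,W_{t'})$ and let $\tau=|Q-P\otimes P|$. Then $\tau\le Q+P\otimes P$, and $\tau$ has total mass at most $2\beta(|t-t'|-h)$. Hölder's inequality with exponents $p$, $p$ and $p/(p-2)$ gives
$$
|\mathbb Ef(W_t,W_{t'})|\le\int F(w)F(w')\,d\tau\le\Big(2\int F^p\,dP\Big)^{2/p}\{2\beta(|t-t'|-h)\}^{1-2/p}.
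$$
By Condition 3.2, the sum of the right side over $t'$ is bounded uniformly in $t$ and $n$. ∎

Now fix also $i$ and $l$. Write $\nu=\nu_{ilh}$ and $\widehat\nu=\widehat\nu_{ilh}$, and set
$$
y_t=(\mathbf Y_t)_{il},\qquad\phi_t=\delta_{\mathcal X_{t-h}}-\delta_{\mathbf 0}\in\mathbb H,\qquad\xi(W_t)=y_t\phi_t-\nu\in\mathbb H .
$$
Note that $\|\phi_t\|_K^2=2K(\mathcal X_{t-h},\mathbf 0)$. Let a bar denote the average over $t=h+1,\dots,n$. Since the weights $y_t-\bar y$ sum to zero,
$$
\widehat\nu-\nu=\bar\xi-\bar y\,\bar\phi. \tag{A.1}
$$

We apply Lemma A.1 to
$$
f(w,w')=\langle\xi(w),\xi(w')\rangle_K,\qquad F(W_t)=|y_t|\,\|\phi_t\|_K+\|\nu\|_K .
$$
The function $f$ is Borel by bilinearity and Fubini's theorem, and $|f(w,w')|\le F(w)F(w')$ by the Cauchy–Schwarz inequality. The function $F^p$ is integrable because
$$
\big\{|y_t|\,K(\mathcal X_{t-h},\mathbf 0)^{1/2}\big\}^p=|y_t|^{2s/3}K(\mathcal X_{t-h},\mathbf 0)^{s/3}\le|y_t|^s+K(\mathcal X_{t-h},\mathbf 0)^s .
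$$
To see that $f$ is centered, take $\omega\in\mathbb H$ and let $g(x)=-\int K(x,x')\,\omega(dx')$. As $\mathbb Ey_t=0$,
$$
\mathbb E\langle y_t\phi_t,\omega\rangle_K=\mathbb E\big[y_t\{g(\mathcal X_{t-h})-g(\mathbf 0)\}\big]=\int g\,d\nu=\langle\nu,\omega\rangle_K .
$$
The choice $\omega=\xi(w')$ gives $\int f(w,w')\,P(dw)=0$ for every $w'$. The lemma therefore yields
$$
\mathbb E\|\bar\xi\|_K^2=\frac1{(n-h)^2}\sum_{t,t'=h+1}^n\mathbb Ef(W_t,W_{t'})=O(n^{-1}).
$$

The same lemma, with $f(W_t,W_{t'})=y_ty_{t'}$ and $F(W_t)=|y_t|$, gives $\mathbb E\bar y^2=O(n^{-1})$. Finally, $\mathbb E\|\bar\phi\|_K\le\mathbb E\|\phi_t\|_K<\infty$. By (A.1) and Markov's inequality, $\|\widehat\nu-\nu\|_K=O_p(n^{-1/2})$. Summing over the finitely many triples $(i,l,h)$ completes the proof. ∎

### A.3. Proof of Theorem 3.1

*Eigenvalues.* By the Courant–Fischer formula,
$$
\sqrt{\lambda_j}=\max_{\dim S=j}\ \min_{a\in S,\ \|a\|=1}\sqrt{a^\top\mathbf Ma},
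$$
and likewise for $\widehat\lambda_j$. Hence (3) gives $|\widehat\lambda_j^{1/2}-\lambda_j^{1/2}|\le\varepsilon_n$, so that
$$
|\widehat\lambda_j-\lambda_j|\le2\sqrt{\lambda_j}\,\varepsilon_n+\varepsilon_n^2,\qquad j=1,\dots,r.
$$
By Proposition 3.2, the right side is $O_p(n^{-1/2})$ for $j\le d$. For $j>d$ we have $\lambda_j=0$, and it is $O_p(n^{-1})$.

*Eigenvectors.* In the same way, (3) gives
$$
\|\widehat{\mathbf M}-\mathbf M\|=\max_{\|a\|=1}|a^\top(\widehat{\mathbf M}-\mathbf M)a|\le2\sqrt{\lambda_1}\,\varepsilon_n+\varepsilon_n^2=O_p(n^{-1/2}).
$$
For $j\le d$ and $i\ne j$, we use the standard identity
$$
(\widehat\lambda_j-\lambda_i)\,\gamma_i^\top\widehat\gamma_j=\gamma_i^\top(\widehat{\mathbf M}-\mathbf M)\widehat\gamma_j .
$$
The factor $\widehat\lambda_j-\lambda_i$ converges in probability to $\lambda_j-\lambda_i$, which is nonzero by Condition 3.1. Thus $\gamma_i^\top\widehat\gamma_j=O_p(n^{-1/2})$. With $c=\gamma_j^\top\widehat\gamma_j\in[0,1]$,
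$$
\|\widehat\gamma_j-\gamma_j\|^2=2(1-c)\le2(1-c^2)=2\sum_{i\ne j}(\gamma_i^\top\widehat\gamma_j)^2=O_p(n^{-1}).
$$
This proves assertions 1 and 2.

*Loading space.* If $a\perp\mathrm{span}(\mathbf C)$, model (2) gives $\mathbb E(a^\top\mathbf Y_t\mid\mathcal F_{t-1})=0$. Then $\sum_ia_i\nu_i=0$ by Definition 3.1, and $\mathbf Ma=0$ by Proposition 3.1. So $\mathrm{span}(\mathbf C)^\perp\subseteq\ker\mathbf M$, with equality because both spaces have dimension $r-d$. Therefore $\mathbf P_{\mathbf C}=\sum_{j\le d}\gamma_j\gamma_j^\top$, and
$$
\mathcal D(\mathbf C,\widehat{\mathbf C})\le\sum_{j\le d}\|\widehat\gamma_j\widehat\gamma_j^\top-\gamma_j\gamma_j^\top\|_F\le2\sum_{j\le d}\|\widehat\gamma_j-\gamma_j\|=O_p(n^{-1/2}).
$$
This proves assertion 3. ∎
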